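\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar x}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sig}{\sigma_{\mathrm{dir}}}
\newcommand{\eorac}{\eps_{\mathrm{orac}}}
\newcommand{\ecrp}{\eps_{\mathrm{crp}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\erm}{\textsc{ErmOracle}}

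\title{A Short Proof of the Smoothed Regret Bound\\ for Piecewise Affine Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block, Simchowitz and Tedrake showed that a least-squares oracle suffices for online piecewise affine (PWA) regression with directionally smooth covariates, with regret sublinear in the horizon and polynomial in the other parameters. We give a short, elementary proof of this guarantee, using a different algorithm. Adding synthetic examples to the oracle's input makes it solve a linearly perturbed problem, and we then follow the perturbed leader. The proof needs no uniform convergence, no parameter recovery and no matching of modes over time. It also improves the rate from $T^{35/36}$ to $T^{11/12}$ and removes the assumption that the pieces are separated.
\end{abstract}

\section{Introduction}

A PWA map divides space into polyhedral regions and applies a different affine map on each. Such maps model contact in robotics, and their discontinuities make them hard to predict online: even one threshold cannot be learned against a worst-case adversary \citep{L88}. \citet{BST23} showed that the obstacle disappears if no covariate is likely to land very near a given hyperplane, a condition introduced by \citet{BS22}. Their proof recovers the parameters of the frequently visited modes, using disagreement covers, small-ball estimates and self-normalized martingales. It then aligns mode labels across epochs and trains a classifier on a surrogate loss.

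The closest later work is \citet{BRS23}, which applies Follow-the-Perturbed-Leader (FTPL) to piecewise continuous losses under the same smoothness condition. Its oracle must minimize the loss \emph{plus a linear function of the parameters}, so it does not give the theorem for a least-squares oracle. \citet{BRS24} and \citet{VBRS26} need no such perturbation. However, they assume a bounded density ratio with respect to a fixed measure, and here that ratio can be exponential in the dimension.

\paragraph{Contributions.} We prove the regret bound of \citet{BST23}, including its terms for oracle error and corruption, with their oracle and without their separation assumption (Theorem~\ref{thm:main}). The only outside results we use are Azuma's inequality and, in dimension at most four, the regret bound for online gradient descent.

\paragraph{Key challenges.} A least-squares fit can move abruptly when one example is added. A random linear perturbation of the parameters prevents this, but our oracle accepts only examples. Examples can act on a boundary only if they lie next to it, and we do not know where the boundaries are.

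\paragraph{Our techniques.} We free four coordinates of the oracle's input space by discretizing a few coordinates of the data. In four dimensions, $K$ cones can be arranged so that every two share a wall. Each boundary can therefore be made to pass through a known place, where synthetic examples charge a price linear in its position. What remains is a short FTPL argument.

Several ingredients are borrowed. FTPL and its be-the-leader analysis follow \citet{KV05}. The nonconvex version is due to \citet{AGH19} and \citet{SN20}, and its use for PWA losses to \citet{BRS23}. Perturbations are implemented by synthetic examples in \citet{SKS16} and \citet{D20}. The cones come from Carath\'eodory's trigonometric moment curve \citep[see][]{G63}, and smoothness is used as a margin condition in \citet{BS22}. To our knowledge, the reduction to the least-squares oracle (Lemma~\ref{lem:sim}) is new.

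\section{Setting}

Write $\xb=(x,1)$ for $x\in\R^d$. Let $\cF(R)$ be the class of maps $f:\R^d\to\R^m$ of the form
\[
f(x)=\Theta_{g(x)}\xb,\qquad g(x)=\operatorname*{arg\,max}_{k\in[K]}\ \ip{w_k}{x}+b_k,
\]
with $\|w_k\|=1$, $|b_k|\le C$ and $\|\Theta_k\|_{\mathrm F}\le R$. Ties go to the smallest index. We call $\ip{w_k}{x}+b_k$ the \emph{score} of piece $k$, and say that piece $g(x)$ \emph{serves} $x$. In round $t\le T$ the learner sees $x_t$, predicts $\hat y_t$, and then sees
\begin{equation}\label{eq:model}
y_t=f^\star(x_t)+e_t+\bdel_t .
\end{equation}
Here $e_t$ is noise and $\bdel_t$ is a non-stochastic corruption with $\|\bdel_t\|\le\ecrp\le1$. The regret is
\[
\Reg_T=\sum_{t=1}^T\|\hat y_t-f^\star(x_t)\|^2 .
\]

\begin{assumption}[Oracle]\label{a:oracle}
Given a finite list of examples in $\R^d\times\R^m$, \erm{} returns an $f\in\cF(R)$ whose total square loss on the list is within $\eorac$ of the infimum over $\cF(R)$.
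\end{assumption}

The oracle of \citet{BST23} returns a member of $\cF(R)$ that competes with matrices of any norm, so it has this property.

\begin{assumption}[Directional smoothness]\label{a:smooth}
For all $t$, unit vectors $w$, $c\in\R$ and $r>0$, we have
$\mathbb P(|\ip{w}{x_t}-c|\le r\mid x_{1:t-1})\le r/\sig$.
\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
Given $x_{1:t}$ and $y_{1:t-1}$, the vector $e_t$ is centered and $\nu^2$-sub-Gaussian.
\end{assumption}

\begin{assumption}[Boundedness]\label{a:bound}
We have $f^\star\in\cF(R)$ and $\|\xb_t\|\le B$ for all $t$.
\end{assumption}

Our learner is randomized, with the usual conventions. The coins of round $t$ are independent of the past and of $(x_t,y_t,e_t)$, and Assumption~\ref{a:noise} also conditions on earlier coins. The data may react to past predictions.

We write $a\lesssim b$ if $a\le b\cdot\mathsf{poly}(d,m,K,B,R,\nu,1/\sig,\log(T/\delta))$, where $\delta$ is the failure probability. The $l$-th standard basis vector is $\one_l$.

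\section{Algorithm and Guarantees}

\begin{theorem}[Regret Bound]\label{thm:main}
In the model \eqref{eq:model}, under Assumptions~\ref{a:oracle}--\ref{a:bound}, there is a polynomial-time algorithm that calls \erm{} at most once per round and, with probability at least $1-\delta$, satisfies
\[
\Reg_T\le \mathsf{poly}\Big(d,m,K,B,R,\nu,\frac1\sig,\log\frac T\delta\Big)\cdot T^{11/12}+4\sum_{t=1}^T\|\bdel_t\|^2 .
\]
\end{theorem}

\begin{remark}
\citet{BST23} assume also that $\ecrp\ll1$ and that the true matrices are $\Delta_{\mathrm{sep}}$ apart. Their bound is
\[
\mathsf{poly}\big(d,m,K,B,R,\nu,1/\sig,1/\Delta_{\mathrm{sep}},\log(1/\delta)\big)\cdot T^{1-\Omega(1)}+\eorac T+K^2\textstyle\sum_t\|\bdel_t\|,
\]
with exponent $35/36$. Theorem~\ref{thm:main} implies it, because $4\|\bdel_t\|^2\le\|\bdel_t\|$ once $\ecrp\le1/4$. They state the bound for a particular algorithm. We prove that an oracle-efficient algorithm attains it, and make no claim about theirs.
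\end{remark}

We describe the algorithm for $d\ge5$. The case $d\le4$ needs no oracle and is treated at the end of Appendix~\ref{app:ftpl}. Put
\[
\eps=T^{-1/12},\qquad p=d-4,\qquad R'=BR+2,\qquad H=R'/\eps,\qquad S=\eps^{-5}.
\]
Let the integer $P$ be a sufficiently large polynomial in $T$ and the problem parameters. It affects the running time but not the regret. Multiplying all responses by $R/R'$ and the output by $R'/R$ turns \erm{} into an oracle for $\cF(R')$. Repeating its input list divides its error by the number of repetitions. \emph{From now on, \erm{} optimizes over $\cF(R')$ with error at most $\eps$.}

\paragraph{Slices.} Partition $\R^5$ into a grid of cubes of side $\eps$. A \emph{slice} is the set of rounds in which the first five coordinates of $x_t$ lie in a given cube. There are $\lesssim\eps^{-5}$ nonempty slices, and we learn separately on each. Let $v_t\in\R^p$ be $\xb_t$ with its first five coordinates deleted. We write the oracle's covariates as $(v,z)\in\R^p\times\R^4=\R^d$, and place the real data at $z=0$.

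\paragraph{Cones.} Let $u(\phi)=(\cos\phi,\sin\phi,\cos2\phi,\sin2\phi)/\sqrt2$, $\phi_k=2\pi k/K$ and $u_k=u(\phi_k)$. For $i\le j$, the trigonometric polynomial
\[
Q(\phi)=(1-\cos(\phi-\phi_i))(1-\cos(\phi-\phi_j))
\]
has degree two and mean $\bar Q\in[\frac12,\frac32]$. Hence $1-Q(\phi)/\bar Q=\ip{u(\phi)}{z_{ij}}$ for some $z_{ij}\in\R^4$ of norm $O(1)$. Since $1-\cos(\phi_k-\phi_i)\ge8/K^2$ for $k\ne i$,
\begin{equation}\label{eq:cones}
\ip{u_i}{z_{ij}}=\ip{u_j}{z_{ij}}=1,\qquad \ip{u_k}{z_{ij}}\le1-K^{-4}\quad\text{for }k\notin\{i,j\}.
\end{equation}
Give piece $k$ the \emph{signature} $c_k(z)=(\ip{u_k}{z}+k/P)\one_1\in\R^m$. At $z_{ij}$ and $2z_{ij}$, signatures $i$ and $j$ differ by $(j-i)/P$, and all the others are far from both.

\paragraph{Synthetic data.} Fix a direction $\omega\in[-1,1]^p$. Each pair $i<j$ has $p+2$ \emph{rulers}. These are the segments
\[
r\mapsto\big(P^{-2}(\beta+r\omega),\,z\big),\qquad -H\le r\le H,
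\]
for $(\beta,z)=(\one_1,z_{ij}),\dots,(\one_p,z_{ij}),(0,z_{ij}),(0,2z_{ij})$. The \emph{marks} of a ruler are $P+1$ equally spaced points, from its bottom $r=-H$ to its top $r=H$.

Let $\xi\in[S,2S]^n$ consist of a vector $\xi_{kl}\in\R^m$ for each $k\in[K]$ and $l\in[p]$, and a number $\xi_q$ for each ruler $q$. Thus $n\lesssim1$. The list $\cD(\omega,\xi)$ contains the following examples, where $(i,j)$ is the pair that ruler $q$ belongs to.

\begin{center}
\begin{tabular}{llll}
\toprule
&Covariate&Response&Copies\\
\midrule
Anchors of $k$&$(0,z)$, $z\in z_{kk}+\frac1{8K^5}\{0,\dots,K\}^4$&$c_k(z)$&$P^8$\\
Probes of $k$&$(P^{-2}\one_l,z_{kk})$, $l\in[p]$&$c_k(z_{kk})-P^{-2}\xi_{kl}/2$&$P^4$\\
Marks of $q$&each mark $(v,z)$&$c_i(z)$&$\lceil 2HP\xi_q/(j-i)^2\rceil$\\
Top of $q$&the top $(v,z)$&$c_i(z)$&$P^3$\\
Bottom of $q$&the bottom $(v,z)$&$c_j(z)$&$P^3$\\
\bottomrule
\end{tabular}
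\end{center}

The anchors force each piece to carry a signature, and the probes put a price on its matrix. The top and bottom force the boundary between $i$ and $j$ to cross the ruler, and the marks put a price on where it crosses.

\begin{algorithm}[ht]
\caption{Main Algorithm}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Receive $x_t$, and let $I$ be the set of earlier rounds in its slice.
\State Draw afresh, uniformly and independently, $\omega\in[-1,1]^p$, $\xi\in[S,2S]^n$ and $\zeta_1,\dots,\zeta_t\in[0,\eps]$.
\State $f\gets\erm$ applied to $\cD(\omega,\xi)$ together with the examples $((v_s+\zeta_s\omega,0),\,y_s)$, $s\in I$.
\State Predict $\hat y_t=f(v_t+\zeta_t\omega,0)$ and receive $y_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}

The proof has two steps, and neither involves the randomness of the data. Smoothness and noise enter only in Appendix~\ref{app:main}, where Theorem~\ref{thm:main} is deduced.

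\subsection{Parameter Perturbation}

The first step, proved in Appendix~\ref{app:sim}, shows that the synthetic data act as a linear perturbation of a parameter vector $\theta(f)$. This vector controls $f$ on the real data.

\begin{lemma}\label{lem:sim}
Fix $\omega$. There are a set $\cA\subset\cF(R')$ and maps $\theta:\cA\to[-H,H]^n$ and $\Omega:\cA\to[0,\infty)$, none depending on $\xi$, with the following properties.
\begin{enumerate}
\item[(a)] Every $f\in\cF(R')\setminus\cA$ has loss greater than $\sqrt P$ on $\cD(\omega,\xi)$. Every $f\in\cA$ has loss within $\eps$ of
\[
\Omega(f)+\ip{\xi}{\theta(f)}+C_\xi,
\]
where $C_\xi\le n(S^2+2SH)$ does not depend on $f$.
\item[(b)] The pieces of each $f\in\cA$ can be numbered so that the following holds. At any point $(v,0)$, piece $k$ is within $\eps$ of $A_kv$, where the entries of $A_k$ are coordinates of $\theta(f)$. For $i<j$, the score of $i$ minus that of $j$ at $(v+\zeta\omega,0)$ has the sign of $\zeta-\eta_{ij}(v,\theta(f))$. Here $\eta_{ij}(v,\cdot)$ is a fixed linear form, with coefficients $\lesssim1$ when $\|v\|\le B$.
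\item[(c)] Let $a_1,\dots,a_K\in\R^p$ satisfy $|\ip{a_i-a_j}{\omega}|>\eps\|a_i-a_j\|$ for $i\ne j$, and let $A^\circ_k\in\R^{m\times p}$ satisfy $\|A^\circ_k\|_{\mathrm F}\le BR$. Then there is $f^\circ\in\cA$ with $\Omega(f^\circ)\le KB^2R^2$ such that, for every $v$, we have $\|f^\circ(v,0)-A^\circ_kv\|\le\eps$ for some $k$ maximizing $\ip{a_k}{v}$.
\end{enumerate}
\end{lemma}

\subsection{Following the Perturbed Leader}

Let $\alpha_k=(w^\star_k,b^\star_k)\in\R^{d+1}$ be the score vectors of $f^\star$. Call round $t$ \emph{clear} if
\begin{equation}\label{eq:clear}
|\ip{\alpha_i-\alpha_j}{\xb_t}|>2B\sqrt d\,\eps\,\|\alpha_i-\alpha_j\|\qquad\text{whenever }\alpha_i\ne\alpha_j .
\end{equation}
Put $Y=BR+1+\nu\sqrt{2m\log(8mT/\delta)}$.

\begin{lemma}\label{lem:ftpl}
Fix any data with $\|\xb_t\|\le B$ and $\|y_t\|\le Y$, and let $U$ be the number of rounds that are not clear. Let $\bar\ell_t$ be the mean of $\|\hat y_t-y_t\|^2$ over the coins of round $t$. Then
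\[
\sum_{t=1}^T\big(\bar\ell_t-\|f^\star(x_t)-y_t\|^2\big)\lesssim\eps T+U .
\]
\end{lemma}

The proof is in Appendix~\ref{app:ftpl}. The perturbation confines all near-minimizers to a box of expected width $\lesssim\eps^2$. The jitter $\zeta_t$ has width $\eps$, so the new point rarely falls between the boundaries of two consecutive leaders.

\section{Discussion}

The regret bound does not require identifying the system, which is why separation plays no role. For the same reason, we do not reprove the parameter recovery and simulation results of \citet{BST23}. The algorithm is designed for a short proof rather than for practice: it calls the oracle in every round, on a large synthetic list. Two questions remain.
\begin{itemize}
\item Can separation be removed if the oracle may be called only on observed data?
\item What is the best exponent of $T$ attainable with a least-squares oracle?
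\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

In this proof $O(\cdot)$ hides factors that are polynomial in $T$ and the problem parameters and do not depend on $P$.

Let $\cA$ consist of those $f\in\cF(R')$ whose pieces can be numbered so that:
\begin{enumerate}
\item[(i)] piece $k$ is $(v,z)\mapsto A_kv+c_k(z)+\rho_k(z)$, where $\rho_k$ is affine with coefficients at most $P^{-3}$ in absolute value;
\item[(ii)] piece $k$ serves the probes of $k$;
\item[(iii)] on each ruler of the pair $i<j$, piece $i$ serves the top, piece $j$ serves the bottom, and one of the two serves each mark.
\end{enumerate}
By (i), the numbering is unique. Let $h_{ij}$ be the score of $i$ minus that of $j$. By (iii), it is nonnegative at the top of each ruler of the pair and nonpositive at the bottom. It cannot vanish at both, since ties are broken by a fixed priority. So $h_{ij}$ has a positive slope $\lambda_{ij}$ in the direction $(\omega,0)$, and it vanishes at exactly one position $r=\theta_q\in[-H,H]$ of ruler $q$.

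Let $\theta(f)$ list the columns $A_k\one_l$ and the readings $\theta_q$, indexed like $\xi$. Let $\Omega(f)$ be the loss on the anchors plus $\sum_k\|A_k\|_{\mathrm F}^2$.

\paragraph{Part (a): small loss forces $f\in\cA$.} Suppose $f$ has loss at most $\sqrt P$. Then its residual at each anchor is at most $P^{-15/4}$. Among the $(K+1)^4$ anchors of $k$, some piece serves more than $(K+1)^3$. For each of the four axes, that piece therefore serves two anchors on a line parallel to the axis. Hence its slopes in $z$, and then its intercept, are within $O(P^{-15/4})$ of those of $c_k$. By \eqref{eq:cones}, different $k$ require different pieces. This accounts for all $K$ pieces and gives (i).

By (i), at a probe or mark $(v,z)$ served by piece $k$,
\begin{equation}\label{eq:value}
f(v,z)=c_k(z)+O(P^{-2}).
\end{equation}
By \eqref{eq:cones}, a probe served by a wrong piece, or a mark served by a piece other than $i$ and $j$, has residual at least $K^{-4}/2$. It has at least $P/K^2$ copies. A top served by $j$, or a bottom served by $i$, has residual at least $1/(2P)$ and has $P^3$ copies. Each of these would cost at least $P/(4K^{10})>\sqrt P$. So (ii) and (iii) hold.

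\paragraph{Part (a): the loss of $f\in\cA$.} By (i) and (ii), probe $(k,l)$ costs
\[
\|A_k\one_l+\xi_{kl}/2\|^2+O(1/P)=\|A_k\one_l\|^2+\ip{\xi_{kl}}{A_k\one_l}+\|\xi_{kl}\|^2/4+O(1/P).
\]
By \eqref{eq:value}, the $P^3$ copies of a top or bottom cost $O(1/P)$. A mark of ruler $q$ costs $O(P^{-3})$ if $i$ serves it, and $2H\xi_q/P+O(P^{-2})$ if $j$ does. Piece $j$ serves the marks below $\theta_q$ and piece $i$ those above, so $j$ serves $P(\theta_q+H)/(2H)+O(1)$ of them. The marks of $q$ therefore cost
\[
\xi_q\theta_q+\xi_qH+O(1/P).
\]
Summing proves (a), with $C_\xi=\sum_{k,l}\|\xi_{kl}\|^2/4+H\sum_q\xi_q$.

\paragraph{Part (b).} The first claim holds because $c_k(0)+\rho_k(0)=O(1/P)$. For the second, let $\eta=-h_{ij}/\lambda_{ij}$, so that
\[
h_{ij}(v+\zeta\omega,z)=\lambda_{ij}\big(\zeta-\eta(v,z)\big).
\]
The ruler with base $(\beta,z)$ has reading $P^2\eta(P^{-2}\beta,z)$. Call the pair's readings $\theta_1,\dots,\theta_p,\theta',\theta''$, in the order in which its rulers were listed. Since $\eta$ is affine,
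\[
\eta(v,0)=P^{-2}(2\theta'-\theta'')+\sum_{l=1}^p\ip{\one_l}{v}\,(\theta_l-\theta').
\]
This is the required linear form.

\paragraph{Part (c).} Renumber so that $\ip{a_k}{\omega}$ decreases in $k$. For small $\kappa>0$, give piece $k$ of $f^\circ$ the offset $0$, the unit weight vector
\[
\Big(\kappa a_k,\ \sqrt{1-\kappa^2\|a_k\|^2}\;u_k\Big),
\]
and the map $(v,z)\mapsto A_k^\circ v+c_k(z)$. Its matrix has norm at most $BR+2=R'$, and (i) holds. At $(v,0)$ the scores are $\kappa\ip{a_k}{v}$, and $\|c_k(0)\|\le\eps$. This gives the claim about $f^\circ(v,0)$.

As $\kappa\to0$, the scores at each of the finitely many synthetic points are $\ip{u_k}{z}+\kappa\ip{a_k}{v}+o(\kappa)$. So for small enough $\kappa$, \eqref{eq:cones} shows that piece $k$ serves its probes and its anchors, the latter being within $K^{-4}/4$ of $(0,z_{kk})$. It also shows that $i$ or $j$ serves each mark of the pair $i<j$. Finally,
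\[
H\ip{a_i-a_j}{\omega}>\|a_i-a_j\|\ge|\ip{a_i-a_j}{\beta}|,
\]
so $i$ serves each top and $j$ each bottom. Thus $f^\circ\in\cA$. Its anchors cost nothing, so $\Omega(f^\circ)\le KB^2R^2$. \qed

\section{Proof of Lemma~\ref{lem:ftpl}}\label{app:ftpl}

We use the following form of the stability argument of \citet{SN20}. It is a continuous analogue of the isolation lemma of \citet{MVV87}.

\begin{lemma}[Isolation]\label{lem:iso}
Let $\cA$ be a nonempty set, $F:\cA\to[0,\infty)$, $\theta:\cA\to[-H,H]^n$ and $G>0$. Let $\xi$ be uniform on $[S,2S]^n$. There is a box, depending on $\xi$, that contains $\theta(f)$ for every $f$ within $G$ of minimizing $F+\ip{\xi}{\theta}$. Each of its sides has expected length at most $4\sqrt{GH/S}$.
\end{lemma}

\begin{proof}
Fix all coordinates of $\xi$ except $\xi_q=r$, and let $\psi(r)=\inf_f\{F(f)+\ip{\xi}{\theta(f)}\}$. This is an $H$-Lipschitz function on $\R$. For $h>0$ put $D(r)=\psi(r)-\psi(r-h)$, so that $|D|\le Hh$. If $f$ is within $G$ of the infimum, then $\psi(r\pm h)\le\psi(r)+G\pm h\theta_q(f)$. That is,
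\[
\frac{D(r+h)-G}h\le\theta_q(f)\le\frac{D(r)+G}h .
\]
Take this interval as the $q$-th side. Since
\[
\int_S^{2S}\big(D(r)-D(r+h)\big)\,dr=\int_S^{S+h}D-\int_{2S}^{2S+h}D\le2Hh^2,
\]
its mean length is at most $2G/h+2Hh/S$. Choose $h=\sqrt{GS/H}$.
\end{proof}

Fix a slice and number its rounds $1,\dots,N$. The data are fixed, so each $\bar\ell_s$ is unchanged if all rounds share one draw of $\omega,\xi,\zeta_1,\dots,\zeta_N$. Put
\[
\ell_s(f)=\|f(v_s+\zeta_s\omega,0)-y_s\|^2,\qquad \ell^\star_s=\|f^\star(x_s)-y_s\|^2 .
\]
For $f\in\cF(R')$, both are at most some $G_0\lesssim1$. Let $f_s$ be the oracle's output on $\cD(\omega,\xi)$ and the first $s$ real examples, so that $\bar\ell_s=\E\,\ell_s(f_{s-1})$.

\paragraph{The comparator.} Among pieces of $f^\star$ with the same score vector, only the first is ever used. We may therefore give them all the same matrix. Let $x^\circ$ be the first five coordinates of the slice's first covariate, and define the linear map
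\[
L:\R^p\to\R^{d+1},\qquad Lv=(\ip{\one_p}{v}\,x^\circ,\ v).
\]
Then $\|L\|_{\mathrm{op}}\le B$. The last coordinate of $v_s$ is $1$, so
\[
\|L(v_s+\zeta_s\omega)-\xb_s\|\le\sqrt5\,\eps+B\sqrt p\,\eps\le2B\sqrt d\,\eps .
\]
Set $a_k=L^\top\alpha_k$ and $A_k^\circ=\Theta^\star_kL$. By \eqref{eq:clear}, in a clear round every $k$ that maximizes $\ip{a_k}{v_s+\zeta_s\omega}$ has the matrix $\Theta_k^\star$ that $f^\star$ uses at $x_s$. The inequalities involved are strict, uniformly in $\omega$ and $\zeta_s$. So we can perturb the $a_k$ slightly, independently of the coins, to make them distinct while keeping this property.

Call $\omega$ \emph{good} if the hypothesis of Lemma~\ref{lem:sim}(c) holds. A unit vector in $\R^p$ has a coordinate of size at least $p^{-1/2}$. Conditioning on the other coordinates of $\omega$ and summing over pairs shows that $\omega$ is bad with probability at most $K^2\sqrt p\,\eps$. Bad $\omega$ therefore contribute $\lesssim\eps N$ to the expected loss.

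From now on fix a good $\omega$, and take $f^\circ$ from Lemma~\ref{lem:sim}(c). In a clear round, $\|f^\circ(v_s+\zeta_s\omega,0)-f^\star(x_s)\|\lesssim\eps$. If $U'$ rounds of the slice are not clear, then
\begin{equation}\label{eq:comp}
\sum_{s=1}^N\big(\ell_s(f^\circ)-\ell_s^\star\big)\lesssim\eps N+U' .
\end{equation}

\paragraph{Being the leader.} The total loss of $f^\circ$ on the real and synthetic examples has a polynomial bound that does not depend on $P$. It is thus below $\sqrt P-1$. By Lemma~\ref{lem:sim}(a), $f_s$ lies in $\cA$ and is within $3\eps$ of minimizing
\[
J_s=\Omega+\ip{\xi}{\theta}+\ell_1+\dots+\ell_s
\]
over $\cA$. With $M_s=\inf_{\cA}J_s$, this gives $M_{s-1}+\ell_s(f_s)\le J_s(f_s)\le M_s+3\eps$. Sum over $s$, and use $M_N\le J_N(f^\circ)$ and $M_0\ge-2nSH$, to obtain
\begin{equation}\label{eq:btl}
\sum_{s=1}^N\big(\ell_s(f_s)-\ell_s(f^\circ)\big)\le KB^2R^2+4nSH+3\eps N\lesssim\eps^{-6}+\eps N .
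\end{equation}

\paragraph{Stability.} Since $0\le\ell_s\le G_0$, both $f_{s-1}$ and $f_s$ are within $G_0+3$ of minimizing $J_{s-1}$. By Lemma~\ref{lem:iso}, $\theta(f_{s-1})$ and $\theta(f_s)$ lie in a box that \emph{does not depend on $\zeta_s$}. The sum $W$ of its side lengths satisfies $\E W\lesssim\sqrt{H/S}\lesssim\eps^2$.

As $\theta$ ranges over this box, each threshold $\eta_{ij}(v_s,\theta)$ ranges over an interval of length $\lesssim W$. Given the box, $\zeta_s$ falls in one of these intervals with probability $\lesssim W/\eps$. If it misses them all, then by Lemma~\ref{lem:sim}(b) the functions $f_{s-1}$ and $f_s$ serve $(v_s+\zeta_s\omega,0)$ with pieces of the same number. Their values there then differ by $\lesssim W+\eps$. Hence
\begin{equation}\label{eq:stab}
\E\big[\ell_s(f_{s-1})-\ell_s(f_s)\big]\lesssim\E W/\eps+\eps\lesssim\eps .
\end{equation}

\paragraph{Concluding the proof.} Adding \eqref{eq:comp}, \eqref{eq:btl} and \eqref{eq:stab} gives
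\[
\sum_{s=1}^N(\bar\ell_s-\ell_s^\star)\lesssim\eps N+U'+\eps^{-6}.
\]
There are $\lesssim\eps^{-5}$ slices and $\eps^{-11}=\eps T$. Summing over slices proves the lemma for $d\ge5$.

For $d\le4$, slice along all coordinates. On each slice, run online gradient descent over constant predictions of norm at most $BR$. For convex $G$-Lipschitz losses on a convex set of diameter $D$, its regret over $N$ rounds is at most $\frac32GD\sqrt N$ \citep[Theorem~3.1]{H16}. Compare with the value of $f^\star$ at the slice's first covariate, which is within $\lesssim\eps$ of $f^\star(x_s)$ in every clear round. The total is $\lesssim\eps^{-4}\sqrt T+\eps T+U\lesssim\eps T+U$. \qed

\section{Proving Theorem~\ref{thm:main}}\label{app:main}

Azuma's inequality states that a sum of $T$ martingale differences, each conditionally $c^2$-sub-Gaussian, is at most $c\sqrt{2T\log(4/\delta)}$ with probability at least $1-\delta/4$.

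We first show that, for a unit vector $(w,b)\in\R^{d+1}$ and $r>0$,
\begin{equation}\label{eq:slab}
\mathbb P\big(|\ip{w}{x_t}+b|\le r\mid x_{1:t-1}\big)\le4Br/\sig .
\end{equation}
Assumptions~\ref{a:smooth} and~\ref{a:bound} force $B\ge\max(1,\sig)$, so we may take $r\le1/2$. If the event can occur, then $1\le\|w\|+|b|\le2B\|w\|+r$. Hence $\|w\|\ge1/(4B)$, and Assumption~\ref{a:smooth} gives \eqref{eq:slab}. In particular, each round fails to be clear with conditional probability $\lesssim\eps$.

Put $\Delta_t=\hat y_t-f^\star(x_t)$, so that $\|\Delta_t\|\lesssim1$ always. Each of the following four statements holds with probability at least $1-\delta/4$:
\[
\max_t\|y_t\|\le Y,\qquad U\lesssim\eps T,\qquad \sum_t\ip{e_t}{\Delta_t}\lesssim\sqrt T,\qquad
\sum_{t:\,\|y_t\|\le Y}\big(\|\hat y_t-y_t\|^2-\bar\ell_t\big)\lesssim\sqrt T .
\]
The first is a union bound over the $mT$ noise coordinates, and the other three follow from Azuma's inequality. When all four hold, Lemma~\ref{lem:ftpl} gives
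\[
\Reg_T-2\sum_t\ip{\bdel_t}{\Delta_t}
=\sum_t\big(\|\hat y_t-y_t\|^2-\|f^\star(x_t)-y_t\|^2\big)+2\sum_t\ip{e_t}{\Delta_t}\lesssim\eps T .
\]
Since $2\ip{\bdel_t}{\Delta_t}\le2\|\bdel_t\|^2+\|\Delta_t\|^2/2$, we conclude that
\[
\Reg_T-4\sum_t\|\bdel_t\|^2\lesssim\eps T=T^{11/12}.
\]
Each list passed to the oracle has length polynomial in $T$, the problem parameters, $1/R$ and $\eorac$. So the algorithm runs in polynomial time. \qed

\end{document}
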